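\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}

\title{Convergence of JKO flow models via a single quadratic inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
JKO flow models carry data to noise by approximate proximal steps in Wasserstein space.
Cheng, Lu, Tan and Xie proved that when each step meets its first-order condition up to an error $\varepsilon$, the iterates approach the target exponentially fast, reaching distance $O(\varepsilon)$ and objective gap $O(\varepsilon^2)$ in $O(\log(1/\varepsilon))$ steps.
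In this paper, we give a simpler proof of their theorem in its full generality.
One directional derivative of the proximal objective shows that the objective gap is at most a multiple of $D(r-D)$, where $D$ dominates the distance to the target and $r$ is explicit.
The sign of this quadratic bounds the distance, and its maximum bounds the gap.
The proof uses no subgradient of the functional being minimized, no evolution variational inequality, and no Young inequality.
It gives the exponential bound for every step size, and one further line yields the optimal constants in the distance bound.
\end{abstract}

\section{Introduction}

A flow-based generative model learns an invertible map from data to noise and produces samples by running the map backward.
In the JKO flow model \cite{xu}, the map is built one block at a time, and each block approximates a step of the Jordan--Kinderlehrer--Otto (JKO) scheme \cite{jko} for a functional $G$ whose minimizer $q$ is the noise distribution.
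Cheng, Lu, Tan and Xie \cite{cltx} established a generation guarantee for this model.
Their main theorem \cite[Theorem 4.3]{cltx} states that the distributions $p_n$ of the forward process converge to $q$ exponentially fast, up to a floor set by the learning error $\varepsilon$, whenever $G$ is strongly convex along generalized geodesics.

In this paper, we prove that theorem by a more direct route.
The idea is to move $p_{n+1}$ slightly toward $q$.
This lowers $G$.
If $p_{n+1}$ is farther from $q$ than $p_n$ was, it also lowers the cost of transport from $p_n$.
The proximal objective is the sum of these two terms, and by assumption it cannot decrease faster than $\varepsilon$ per unit length.
Hence $p_{n+1}$ cannot be far from $q$.

Comparing the three rates gives one inequality (Lemma \ref{lem:step}), which takes the form
\[
0\le G(p_{n+1})-G(q)\le \mathrm{const}\cdot D\,(r_{n+1}-D),
\qquad D\ge \W(p_{n+1},q),
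\]
for an explicit sequence $r_n$.
Both conclusions of the theorem can be read from it (Theorem \ref{thm:main}).
The only outside result used is Brenier's theorem, which is already needed to state the hypotheses.
We then identify the optimal distance bound (Proposition \ref{prop:sharp}) and deduce the Kullback--Leibler (KL) and total variation (TV) guarantees for the generated distribution (Corollary \ref{cor:kl}).

\subsection{Related works}

\paragraph{Exact proximal steps.}
Generalized geodesics are due to Ambrosio, Gigli and Savar\'e \cite{ags}.
So is the device of testing the proximal objective along the generalized geodesic based at the previous iterate, which gives the discrete evolution variational inequality (EVI) for exact steps \cite[Theorem 4.1.2 and Lemma 9.2.7]{ags}.
We use the same curve.
Our quantity $D$ is the transport metric studied by Craig \cite{craig}.
Contraction properties of the proximal map were investigated in \cite{carlencraig}.
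Exponential rates for Wasserstein proximal methods appear in \cite{salim,yaoyang} under strong convexity, and in \cite{lascu,zhuchen} under log-Sobolev or Polyak--{\L}ojasiewicz inequalities.
Recently, Cherf et al.\ \cite{cherf} proved that the exact proximal map with step size $\gamma$ is $(1+\gamma\lambda)^{-1}$-Lipschitz when $G$ is $\lambda$-convex along generalized geodesics.
Their Proposition 3.5 contains a Cauchy--Schwarz estimate against the transport metric that is related to our \eqref{eq:cs}.

\paragraph{Inexact proximal steps.}
In Hilbert space, measuring the error of a proximal step by a subgradient residual goes back to Rockafellar \cite{rock}, and a linear recursion for the unsquared distance is classical there.
That argument is the model for ours.
In Wasserstein space, Di Marino, Naldi and Villa \cite{dnv} treat convex functionals with errors measured in distance or in energy.
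For the theorem considered here, the only complete proof we know is that of \cite{cltx}, which builds on \cite{salim}.
Remarks \ref{rk:source} and \ref{rk:other} compare our proof with it and with the routes that the results on exact steps suggest.

\subsection{Notations}

We write $\calP_2$ for the probability measures on $\R^d$ with finite second moment, and $\calP_2^r$ for those that also have a Lebesgue density.
All maps are Borel, $\Id$ is the identity, and $T_\#\mu$ is the pushforward of $\mu$ by $T$.
The inner product and norm of vector fields in $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$.
We set $\log 0=-\infty$.

\section{Preliminaries}

\subsection{Optimal transport maps}

The squared distance $\W^2(\mu,\nu)$ is the infimum of $\int\|x-y\|^2d\pi$ over couplings $\pi$ of $\mu$ and $\nu$.
Any two maps $A,B\in L^2(\mu)$ define a coupling of their pushforwards, so
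\begin{equation}\label{eq:coupling}
\W(A_\#\mu,B_\#\mu)\le\|A-B\|_\mu .
\end{equation}

\begin{theorem}[Brenier; see {\cite[Section 6.2.3]{ags}}]\label{thm:brenier}
For $\mu\in\calP_2^r$ and $\nu\in\calP_2$, there is a $\mu$-a.e.\ unique map $T_\mu^\nu$ with $(T_\mu^\nu)_\#\mu=\nu$ and $\|T_\mu^\nu-\Id\|_\mu=\W(\mu,\nu)$.
If $\nu\in\calP_2^r$ as well, then $T_\nu^\mu\circ T_\mu^\nu=\Id$ $\mu$-a.e.
\end{theorem}

\subsection{Subgradients and convexity on $\calP_2$}

The following notions come from \cite{ags} and are the ones in \cite[Definitions 2.2 and 2.3]{cltx}.
Let $\phi:\calP_2\to(-\infty,+\infty]$.

\begin{definition}[Strong subdifferential]\label{def:sub}
We write $\xi\in\partial_{\W}\phi(\mu)$ if $\phi(\mu)<\infty$, $\xi\in L^2(\mu)$, and
\[
\phi((\Id+v)_\#\mu)-\phi(\mu)\ge\langle\xi,v\rangle_\mu+o(\|v\|_\mu)
\quad\text{as } v\to0 \text{ in } L^2(\mu).
\]
\end{definition}

\begin{definition}[Convexity along generalized geodesics]\label{def:agg}
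The functional $\phi$ is $\lambda$-convex along generalized geodesics (a.g.g.) if, for all $\nu\in\calP_2^r$, $\mu_0,\mu_1\in\calP_2$ and $t\in(0,1)$, the maps $X=T_\nu^{\mu_0}$ and $Y=T_\nu^{\mu_1}$ satisfy
\[
\phi\big((X+t(Y-X))_\#\nu\big)
\le(1-t)\phi(\mu_0)+t\phi(\mu_1)-\frac\lambda2\,t(1-t)\|Y-X\|_\nu^2 .
\]
\end{definition}

\section{Setup of the flow and assumptions}

Fix a step size $\gamma>0$ and an initial distribution $p_0\in\calP_2^r$.
The forward process is $p_{n+1}=(T_{n+1})_\#p_n$, where the block $T_{n+1}$ is trained so that $p_{n+1}$ approximately minimizes
\[
F_{n+1}(\rho):=G(\rho)+\frac1{2\gamma}\W^2(p_n,\rho).
\]

\begin{assumption}[Objective]\label{as:G}
$G:\calP_2\to(-\infty,+\infty]$ is $\lambda$-convex a.g.g.\ for some $\lambda>0$, and attains its minimum at $q\in\calP_2$.
\end{assumption}

\begin{assumption}[Learning error]\label{as:step}
There is $\varepsilon>0$ such that, for every $n\ge0$, we have $p_{n+1}\in\calP_2^r$ and some $\xi_{n+1}\in\partial_{\W}F_{n+1}(p_{n+1})$ satisfies $\|\xi_{n+1}\|_{p_{n+1}}\le\varepsilon$.
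\end{assumption}

\begin{remark}[Relation to the hypotheses of \cite{cltx}]\label{rk:hyp}
The hypotheses of \cite[Theorem 4.3]{cltx} imply these two assumptions.
The only point to check is that $p_{n+1}\in\calP_2^r$.
There, $T_{n+1}$ belongs to $L^2(p_n)$ and preimages of Lebesgue null sets under it are null.
The first property gives $p_{n+1}$ a finite second moment, and the second gives it a density, by induction on $n$.
The remaining hypotheses of \cite{cltx} are lower semicontinuity of $G$, $\mathrm{Dom}(G)\subset\calP_2^r$, invertibility of the blocks with non-degenerate inverses, $\lambda\le1$ and $\gamma<2$.
Of these, Section \ref{sec:fwd} uses only the consequence $\gamma\lambda\le2$, and only to evaluate numerical constants.
\end{remark}

\section{Convergence of the forward process}\label{sec:fwd}

Assumptions \ref{as:G} and \ref{as:step} hold throughout this section.
The proofs are in Appendix \ref{app:fwd}.

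\subsection{One-step inequality and exponential convergence}\label{sec:main}

Put
\[
\kappa:=1+\frac{\gamma\lambda}{2}.
\]

\begin{lemma}[One-step inequality]\label{lem:step}
Let $n\ge0$ and $D:=\|T_{p_n}^{q}-T_{p_n}^{p_{n+1}}\|_{p_n}$.
Then $\W(p_{n+1},q)\le D$ and
\begin{equation}\label{eq:step}
\gamma\big(G(p_{n+1})-G(q)\big)\le D\,\big(\W(p_n,q)+\gamma\varepsilon-\kappa D\big).
\end{equation}
\end{lemma}

The second factor on the right suggests comparing $\W(p_n,q)$ with the solution of
\begin{equation}\label{eq:rec}
r_0=\W(p_0,q),\qquad \kappa\,r_{n+1}=r_n+\gamma\varepsilon,
\end{equation}
which is
\begin{equation}\label{eq:r}
r_n=\kappa^{-n}\,\W(p_0,q)+(1-\kappa^{-n})\,\frac{2\varepsilon}{\lambda}.
\end{equation}

\begin{theorem}[Exponential convergence]\label{thm:main}
For every $\gamma>0$ and $n\ge1$,
\begin{equation}\label{eq:both}
\W(p_n,q)\le r_n,\qquad G(p_n)-G(q)\le\frac{\kappa}{4\gamma}\,r_n^2 .
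\end{equation}
Consequently,
\begin{equation}\label{eq:rate}
\W^2(p_n,q)\le\Big(1+\frac{\gamma\lambda}2\Big)^{-n}\W^2(p_0,q)+\frac{4\varepsilon^2}{\lambda^2}.
\end{equation}
If $\gamma\lambda\le2$, then every $n\ge1$ with
\begin{equation}\label{eq:threshold}
n\ge\frac8{\gamma\lambda}\big(\log\W(p_0,q)+\log(\lambda/\varepsilon)\big)
\end{equation}
satisfies
\begin{equation}\label{eq:final}
\W(p_n,q)\le\sqrt5\,\frac\varepsilon\lambda,\qquad
G(p_n)-G(q)\le\frac5{2\gamma}\Big(\frac\varepsilon\lambda\Big)^2 .
\end{equation}
\end{theorem}

This contains \cite[Theorem 4.3]{cltx}.
The rate \eqref{eq:rate}, the threshold \eqref{eq:threshold} and the distance bound in \eqref{eq:final} are the same as there.
The objective bound there has the constant $9/2$ and the index $n+1$.
It follows from \eqref{eq:final}, because $n+1$ satisfies \eqref{eq:threshold} whenever $n$ does.

\begin{remark}[Comparison to \cite{cltx}]\label{rk:source}
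The original proof has four stages.
A first limiting argument converts $\xi_{n+1}$ into a subgradient of $G$ (Lemma A.1 there).
A second gives a monotonicity inequality for that subgradient (Lemma 4.1).
An approximate EVI then follows from a three-point expansion, a weighted Young inequality, and an absorption step that uses $\gamma\lambda<2$ (Lemma 4.2).
Finally, the EVI is iterated for the squared distance and applied again for the objective gap.

We use $\xi_{n+1}$ only to bound one directional derivative of $F_{n+1}$, so a subgradient of $G$ is never constructed.
We also estimate the transport term as in \eqref{eq:cs}, and we keep the modulus $D^2$ of Definition \ref{def:agg} instead of lowering it to $\W^2$.
Every term on the right of \eqref{eq:step} then carries a factor $D$, and the learning error is simply added to the previous distance.
This is why nothing has to be split or absorbed.
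\end{remark}

\begin{remark}[Comparison to routes through exact steps]\label{rk:other}
One could insert the residual into the standard proof of the exact EVI, as presented in \cite[Theorem 2.13]{dnv} or \cite[Proposition 3.1]{cherf}.
The resulting inequality contains both $\W^2(p_n,q)$ and the cross term $\varepsilon D$, so a further estimate is needed to reach a linear recursion.
One could also combine the contraction theorem of \cite{cherf} with a bound on the distance from $p_{n+1}$ to the exact proximal point.
That route needs the existence of this point, the EVI, and differentiation of the Moreau envelope along geodesics.
It also needs a separate argument for $G(p_{n+1})$, since $G$ need not be continuous.
\end{remark}

\subsection{Optimal constants for the distance}\label{sec:sharp}

The proof of Theorem \ref{thm:main} bounds the left side of \eqref{eq:step} from below by zero.
Convexity gives the better bound $\gamma\lambda D^2/2$, and with it the exact worst case.
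This refinement is not used elsewhere in the paper.

\begin{proposition}\label{prop:sharp}
For every $n\ge0$,
\begin{equation}\label{eq:sharp}
\W(p_n,q)\le(1+\gamma\lambda)^{-n}\,\W(p_0,q)+\big(1-(1+\gamma\lambda)^{-n}\big)\frac\varepsilon\lambda .
\end{equation}
For any $\gamma,\lambda,\varepsilon>0$ and any value of $\W(p_0,q)$, there is a Gaussian example with $G=\KL(\cdot\,\|\,q)$ in which equality holds for all $n$.
\end{proposition}

For exact steps, the factor $(1+\gamma\lambda)^{-1}$ is the one in \cite{cherf}.

\section{Generation guarantee of the reverse process}\label{sec:rev}

We now take $G=\KL(\cdot\,\|\,q)$, where $q\propto e^{-V}$ lies in $\calP_2^r$ and $V:\R^d\to(-\infty,+\infty]$ is lower semicontinuous, bounded below and $\lambda$-strongly convex with $\lambda>0$.
Suppose that the blocks are bijections of $\R^d$ with Borel inverses.
A model with $N$ blocks generates the distribution
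\[
q_0:=(T_1^{-1}\circ\cdots\circ T_N^{-1})_\#q .
\]
The passage from the forward to the reverse process is that of \cite{cltx}, and we include it in Appendix \ref{app:rev} to keep the paper self-contained.

\begin{corollary}[KL and TV guarantees]\label{cor:kl}
Suppose that Assumption \ref{as:step} holds, $\gamma\lambda\le2$, and $n=N\ge1$ satisfies \eqref{eq:threshold}.
Then
\[
\KL(p_0\,\|\,q_0)\le\frac5{2\gamma}\Big(\frac\varepsilon\lambda\Big)^2,
\qquad
\mathrm{TV}(p_0,q_0)\le\frac{\sqrt5}{2\sqrt\gamma}\,\frac\varepsilon\lambda .
\]
\end{corollary}

This gives \cite[Corollary 5.2]{cltx} with smaller constants.
The initial divergence $\KL(p_0\,\|\,q)$ may be infinite.

\begin{remark}[Data without a density]
If the data $U$ has law $P\in\calP_2$, one can follow \cite{cltx} and let $p_0$ be the law of $e^{-\delta}U+\sqrt{1-e^{-2\delta}}\,Z$, with $\delta>0$ and $Z$ an independent standard Gaussian.
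Then $p_0\in\calP_2^r$, and this coupling gives $\W^2(P,p_0)\le\delta^2\,\E\|U\|^2+2\delta d$.
Thus Corollary \ref{cor:kl} applies to a distribution arbitrarily close to $P$.
\end{remark}

\section{Discussion}

In each step, the proof examines $G$ and $F_{n+1}$ on a single curve, the generalized geodesic from $p_{n+1}$ to $q$ based at $p_n$.
Theorem \ref{thm:main} therefore remains true if convexity and approximate stationarity are assumed only on that curve, in the forms \eqref{eq:a} and \eqref{eq:c}.
In particular, a trained block need not be nearly stationary in all directions.
As in \cite{cltx}, the accuracy of training is an assumption here.
It would be useful to know whether this one-direction condition is easier than Assumption \ref{as:step} to verify for networks trained on finite samples.

\begin{thebibliography}{99}

\bibitem{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
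Birkh\"auser, second edition, 2008.

\bibitem{carlencraig}
E.~A. Carlen and K.~Craig.
Contraction of the proximal map and generalized convexity of the Moreau--Yosida regularization in the 2-Wasserstein metric.
\emph{Math. Mech. Complex Syst.}, 1:33--65, 2013.

\bibitem{cltx}
X.~Cheng, J.~Lu, Y.~Tan, and Y.~Xie.
Convergence of flow-based generative models via proximal gradient descent in Wasserstein space.
arXiv:2310.17582, 2023.

\bibitem{cherf}
S.~Cherf, F.~Coudreuse, S.~Farinelli, S.~Di~Marino, E.~Naldi, and F.~Santambrogio.
Contractivity of Wasserstein proximal operators under convexity along generalized geodesics.
arXiv:2612.21134, 2026.

\bibitem{craig}
K.~Craig.
The exponential formula for the Wasserstein metric.
\emph{ESAIM Control Optim. Calc. Var.}, 22:169--187, 2016.

\bibitem{dnv}
S.~Di~Marino, E.~Naldi, and S.~Villa.
Inexact JKO and proximal-gradient algorithms in the Wasserstein space.
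arXiv:2505.23517, 2025.

\bibitem{jko}
R.~Jordan, D.~Kinderlehrer, and F.~Otto.
The variational formulation of the Fokker--Planck equation.
\emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem{lascu}
R.-A. Lascu, M.~B. Majka, D.~\v{S}i\v{s}ka, and {\L}.~Szpruch.
Linear convergence of proximal descent schemes on the Wasserstein space.
arXiv:2411.15067, 2024.

\bibitem{rock}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm.
\emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{salim}
A.~Salim, A.~Korba, and G.~Luise.
The Wasserstein proximal gradient algorithm.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{xu}
C.~Xu, X.~Cheng, and Y.~Xie.
Normalizing flow neural networks by JKO scheme.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{yaoyang}
R.~Yao and Y.~Yang.
Mean-field variational inference via Wasserstein gradient flow.
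arXiv:2207.08074, 2022.

\bibitem{zhuchen}
S.~Zhu and X.~Chen.
Convergence analysis of the Wasserstein proximal algorithm beyond geodesic convexity.
Preprint, 2025.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:fwd}}\label{app:fwd}

\subsection{Proofs in Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Write $p=p_n$, $\rho=p_{n+1}$, $X=T_p^\rho$, $Y=T_p^q$, and $\Delta=G(\rho)-G(q)$, which is finite by Assumption \ref{as:step}.
By \eqref{eq:coupling}, $\W(\rho,q)\le\|Y-X\|_p=D$.
For $t\in(0,1)$, let
\[
\rho_t:=(X+t(Y-X))_\#p .
\]
Definition \ref{def:agg} gives
\begin{equation}\label{eq:a}
G(\rho_t)-G(\rho)\le-t\Delta-\frac\lambda2\,t(1-t)D^2 .
\end{equation}
Next, $\W(p,\rho_t)\le\|X-\Id+t(Y-X)\|_p$ by \eqref{eq:coupling}, while $\W(p,\rho)=\|X-\Id\|_p$. Hence
\begin{equation}\label{eq:b}
\tfrac12\W^2(p,\rho_t)-\tfrac12\W^2(p,\rho)\le t\,\langle X-\Id,Y-X\rangle_p+\tfrac12t^2D^2 .
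\end{equation}
Finally, the field $v:=(Y-X)\circ T_\rho^p$ satisfies $v\circ X=Y-X$ $p$-a.e.\ by Theorem \ref{thm:brenier}.
Thus $\rho_t=(\Id+tv)_\#\rho$ and $\|v\|_\rho=D$, and Assumption \ref{as:step} gives
\begin{equation}\label{eq:c}
F_{n+1}(\rho_t)-F_{n+1}(\rho)\ge-t\,\varepsilon D+o(t).
\end{equation}
Add $\gamma$ times \eqref{eq:a} to \eqref{eq:b}, compare with \eqref{eq:c}, divide by $t$, and let $t\downarrow0$:
\[
-\gamma\varepsilon D\le-\gamma\Delta-\frac{\gamma\lambda}2D^2+\langle X-\Id,Y-X\rangle_p .
\]
This implies \eqref{eq:step}, because by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\langle X-\Id,Y-X\rangle_p=\langle Y-\Id,Y-X\rangle_p-D^2\le\W(p,q)\,D-D^2 .
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\W(p_n,q)\le r_n$, as is the case for $n=0$.
Since $q$ minimizes $G$, \eqref{eq:step} and \eqref{eq:rec} give
\[
0\le\gamma\big(G(p_{n+1})-G(q)\big)\le\kappa\,D\,(r_{n+1}-D)\le\frac\kappa4\,r_{n+1}^2 .
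\]
The product $D(r_{n+1}-D)$ would be negative if $D>r_{n+1}$, so $\W(p_{n+1},q)\le D\le r_{n+1}$.
By induction, both bounds in \eqref{eq:both} hold for all $n\ge1$.

It remains to evaluate the constants.
By \eqref{eq:r} and convexity of the square,
\[
r_n^2\le\kappa^{-n}\,\W^2(p_0,q)+\frac{4\varepsilon^2}{\lambda^2},
\]
which gives \eqref{eq:rate}.
If $\gamma\lambda\le2$, then $e^{\gamma\lambda/4}\le\kappa\le2$, since $\log(1+x)\ge x/2$ on $[0,1]$.
Under \eqref{eq:threshold} we then have $\kappa^{-n}\W^2(p_0,q)\le\varepsilon^2/\lambda^2$.
Hence $r_n^2\le5\varepsilon^2/\lambda^2$, and \eqref{eq:final} follows from \eqref{eq:both}.
\end{proof}

\subsection{Proofs in Section \ref{sec:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Keep the notation of the proof of Lemma \ref{lem:step}.
Since $G(\rho_t)\ge G(q)$, \eqref{eq:a} gives $\Delta\ge\lambda tD^2/2$ for all $t\in(0,1)$, and so $\Delta\ge\lambda D^2/2$.
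Inserting this in \eqref{eq:step} yields
\[
(1+\gamma\lambda)\,\W(p_{n+1},q)\le(1+\gamma\lambda)D\le\W(p_n,q)+\gamma\varepsilon,
\]
the case $D=0$ being trivial.
Iteration gives \eqref{eq:sharp}.

For equality, fix a unit vector $u$ and $s_0\ge0$, and define $s_n$ by $(1+\gamma\lambda)s_{n+1}=s_n+\gamma\varepsilon$.
Take
\[
q=\calN(0,\lambda^{-1}I),\qquad p_n=\calN(s_nu,\lambda^{-1}I),\qquad G=\KL(\cdot\,\|\,q),
\]
with translations as the blocks.
Then $\W(p_n,q)=s_n$ equals the right side of \eqref{eq:sharp}.
Assumption \ref{as:G} is checked in Appendix \ref{app:rev}, so it remains to check Assumption \ref{as:step}.

If $\nu\in\calP_2$ has mean $m$, then $\W(p_n,\nu)\ge\|m-s_nu\|$ and
\[
\KL(\nu\,\|\,q)=\KL\big(\nu\,\|\,\calN(m,\lambda^{-1}I)\big)+\frac\lambda2\|m\|^2 .
\]
Therefore
\[
F_{n+1}(\nu)\ge f(m):=\frac\lambda2\|m\|^2+\frac1{2\gamma}\|m-s_nu\|^2,
\]
with equality at $\nu=p_{n+1}$.
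The function $f$ is convex, and $\nabla f(s_{n+1}u)=\varepsilon u$.
For $v\in L^2(p_{n+1})$, the measure $(\Id+v)_\#p_{n+1}$ has mean $s_{n+1}u+\int v\,dp_{n+1}$, so
\[
F_{n+1}\big((\Id+v)_\#p_{n+1}\big)-F_{n+1}(p_{n+1})\ge\langle\varepsilon u,v\rangle_{p_{n+1}} .
\]
Thus Assumption \ref{as:step} holds with the constant field $\xi_{n+1}=\varepsilon u$.
\end{proof}

\section{Proofs in Section \ref{sec:rev}}\label{app:rev}

\begin{proof}[Proof of Corollary \ref{cor:kl}]
On $\calP_2$ we have $G(\rho)=\mathcal H(\rho)+\int V\,d\rho+\mathrm{const}$, where $\mathcal H(\rho)=\int\rho\log\rho$ if $\rho$ has a density and $\mathcal H(\rho)=+\infty$ otherwise.
The entropy $\mathcal H$ satisfies Definition \ref{def:agg} with modulus $0$ \cite[Proposition 9.3.9]{ags}.
The potential term satisfies it with modulus $\lambda$, as one sees by integrating
\[
V(X+t(Y-X))\le(1-t)V(X)+tV(Y)-\frac\lambda2\,t(1-t)\|Y-X\|^2
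\]
against the base measure.
Since $G\ge0=G(q)$, Assumption \ref{as:G} holds, and Theorem \ref{thm:main} gives
\[
\KL(p_N\,\|\,q)\le\frac5{2\gamma}\Big(\frac\varepsilon\lambda\Big)^2 .
\]
In particular, $h=dp_N/dq$ exists.
The bijection $T=T_N\circ\cdots\circ T_1$ has a Borel inverse and sends $p_0$ to $p_N$ and $q_0$ to $q$.
Hence $dp_0/dq_0=h\circ T$, and
\[
\KL(p_0\,\|\,q_0)=\int\log(h\circ T)\,dp_0=\int\log h\,dp_N=\KL(p_N\,\|\,q).
\]
Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$ gives the second bound.
\end{proof}

\end{document}
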